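# Degree-independent weights for nested trigonometric least squares problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-level algorithms for trigonometric least squares approximation solve a family of nested Toeplitz systems, all built from one set of sampling weights. We determine what this costs in conditioning. Fix the dimension $d$, let $X$ be a finite subset of the $d$-torus, and let $K_M$ be the smallest condition number that nonnegative weights on $X$ can achieve for the frequencies $\{-M,\dots,M\}^d$. Let $\phi\ge1$ be nondecreasing. We prove that every $X$ carries a single set of weights with condition number $O(K_M\,\phi(1+\log K_M))$ at all degrees with $K_M<\infty$, uniformly in $X$, if and only if $\sum_n n^{d-1}/\phi(n)<\infty$. If only degrees with $K_M$ below a fixed bound matter, such weights can be computed in $O(r\log r)$ arithmetic operations for $r$ samples. We also show that the Euclidean Voronoi weights give condition number $O(K_M^{1+d/4}(1+\log K_M)^d)$, and that this order is attained. No gap or separation condition is imposed on $X$.

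## 1. Introduction

A smooth periodic function is often recovered from noisy values $s_x$ on a nonuniform set $X$ by solving

$$\min_{p\in\mathcal P_M}\ \sum_{x\in X}w_x\,|p(x)-s_x|^2,\tag{1.1}$$

where $\mathcal P_M$ is the space of trigonometric polynomials of degree at most $M$. The weights $w_x$ compensate for the varying density of the samples. They precondition the (multilevel) Toeplitz matrix $T_M(w)$ of the normal equations.

A suitable degree is seldom known in advance. Strohmer's Levinson–Galerkin algorithm [14] therefore runs through the levels $M=0,1,2,\dots$ until the residual drops to the noise level. It is fast because $T_M(w)$ is a submatrix of $T_{M+1}(w)$, so the weights are chosen once, before the degree is known. In [14] they are the volumes of the Voronoi cells. These are compared numerically with the weights that minimize the condition number at one fixed level, and the two choices are found to be close.

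Write $K_M$ for this minimal condition number. Nestedness and optimal weighting together raise a question: *how close to $K_M$ can one set of weights come at all levels simultaneously, and do the Voronoi weights come that close?*

The known condition number estimates for Voronoi weights assume that $X$ has no large gaps. The first ones are due to Gröchenig [8, 9], see also [6]. For band-limited functions of several variables they were improved by Adcock, Gataric and Hansen [1], and made explicit up to Beurling's critical gap by Adcock, Gataric and Romero [2]. They do not involve $K_M$, and they give no lower frame bound once the degree is too large for the gap condition. Wind-Andersen [15] compares Voronoi weights with optimal weights for small perturbations of a grid, to first order and in the Frobenius norm.

For a single general matrix, Jambulapati et al. [11] compute weights within a constant factor of the optimum. For the different problem of column scaling, they also prove that the Jacobi preconditioner at worst squares the optimal condition number. In statistics, designs for polynomial regression of unknown degree have been studied under determinant criteria [5]. We know of no earlier result on the question above.

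We answer it in every fixed dimension $d$, for frequencies in a cube and arbitrary finite sampling sets. Let $\phi\ge1$ be nondecreasing. A bound $CK_M\,\phi(1+\log K_M)$, valid at all levels with $K_M<\infty$ and with $C$ independent of $X$, can be achieved exactly when

$$\sum_{n\ge1}\frac{n^{d-1}}{\phi(n)}<\infty\tag{1.2}$$

(Theorem 5.3). For large $K=K_M$, the order $K(\log K)^d(\log\log K)^\alpha$ is thus achievable for every $\alpha>1$ but not for $\alpha=1$. In particular, no choice of weights stays within a universal constant factor of the optimum. The worst case of the Voronoi weights has the exact order $K^{1+d/4}(\log K)^d$ (Theorem 3.1). So they never fail completely, but they can lose a power of $K$ that better weights avoid.

Section 2 collects three sampling inequalities. Voronoi weights are analyzed in Section 3. In Section 4 we construct the new weights, and in Section 5 we prove that (1.2) is necessary. Section 6 contains some complements.

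We use the following notation. Let $\mathbb T^d=\mathbb R^d/\mathbb Z^d$. The space $\mathcal P_M$ is spanned by $e^{2\pi ik\cdot x}$, $k\in\{-M,\dots,M\}^d$, and has dimension $D_M=(2M+1)^d$. The norm of $L^2(\mathbb T^d)$ is $\|\cdot\|$. A *sampling set* is a set $X\subset\mathbb T^d$ of $r$ points, $1\le r<\infty$. *Weights* on $X$ are nonnegative and not all zero. We write

$$w(S)=\sum_{x\in X\cap S}w_x,\qquad \|f\|_w^2=\sum_{x\in X}w_x|f(x)|^2 .$$

The extreme eigenvalues of $T_M(w)$ are the best constants in

$$A_M(w)\|p\|^2\le\|p\|_w^2\le B_M(w)\|p\|^2,\qquad p\in\mathcal P_M .$$

Put

$$\kappa_M(w)=\frac{B_M(w)}{A_M(w)},\qquad K_M=K_M(X)=\min_w\kappa_M(w),\qquad \Lambda_M=1+\log K_M .$$

The minimum exists because $A_M/B_M$ is continuous on the simplex $w(X)=1$. A level $M\ge1$ is *admissible* if $K_M<\infty$, that is, if no nonzero $p\in\mathcal P_M$ vanishes on $X$. There are finitely many admissible levels. We ignore level $0$, where $\kappa_0(w)=1$.

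Let $\psi_M\in\mathcal P_M$ be the Dirichlet kernel, normalized by $\psi_M(0)=1$, so that $\|\psi_M\|^2=1/D_M$. We have $\|p\|_\infty^2\le D_M\|p\|^2$ on $\mathcal P_M$. This inequality, together with the test functions $1$ and $\psi_M(\cdot-x)$, gives

$$w(X)\le B_M(w)\le D_M\,w(X),\qquad B_M(w)\ge D_M\max_xw_x.\tag{1.3}$$

We also use Bernstein's inequality: an exponential sum $g(t)=\sum c_je^{i\lambda_jt}$ with real $|\lambda_j|\le\rho$ satisfies $\|g^{(n)}\|_\infty\le\rho^n\|g\|_\infty$ on $\mathbb R$. Constants implied by $\lesssim$ and $\gtrsim$ depend only on $d$.

## 2. Sampling inequalities relative to the optimal weights

The optimal weights have no useful formula. The first lemma allows a comparison with them without knowing them. Multiplying by translates of a kernel, in order to pass from uniform to quadratic estimates, is a device used in [13, 2]. Here we average the translates against the optimal weights instead of Lebesgue measure.

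**Lemma 2.1.** *Let $M$ be admissible, and let $\nu$ be weights on $X$ such that*

$$\max_X|f|^2\le\beta\|f\|_\nu^2+\eta\|f\|_\infty^2\qquad\text{for all }f\in\mathcal P_{2M},$$

*where $0\le\eta\le2^{-d-1}/K_M$. Then $A_M(\nu)\ge D_M/(2\beta K_M)$.*

*Proof.* Choose weights $\mu$ with $B_M(\mu)=1$ and $A_M(\mu)=1/K_M$. Then

$$\sum_x\mu_x|\psi_M(y-x)|^2\le1/D_M\qquad\text{for every }y.$$

For $p\in\mathcal P_M$ and $x\in X$, apply the hypothesis to $f_x=p\,\psi_M(\cdot-x)$. This gives

$$|p(x)|^2\le\beta\|f_x\|_\nu^2+\eta D_{2M}\|f_x\|^2 .$$

Multiply by $\mu_x$ and sum. Since $D_{2M}\le2^dD_M$,

$$\frac{\|p\|^2}{K_M}\le\frac{\beta}{D_M}\|p\|_\nu^2+2^d\eta\|p\|^2 .$$

The last term is at most half of the left side. ∎

Next we bound the gaps of $X$ in terms of $K_M$. Let $\gamma=\max_y\min_{x\in X}|y-x|_\infty\in(0,\frac12]$, with distances taken on the torus.

**Lemma 2.2.** *If $M$ is admissible, then $M\gamma\le(d+2)\Lambda_M$.*

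*Proof.* After a translation, each $x\in X$ has a coordinate at distance at least $\gamma$ from $\mathbb Z$. Let $s=\lfloor1/\gamma\rfloor$. Then $2s+1\ge3/(2\gamma)$, so on $X$

$$|\psi_s|\le\frac1{2(2s+1)\gamma}\le\frac13 .$$

Put $j=\lfloor M\gamma/2\rfloor$, $m=\lfloor M/2\rfloor$ and $p=\psi_s^{\,j}\psi_m\in\mathcal P_M$. Since $p(0)=1$, we have $\|p\|^2\ge1/D_M$. With $\mu$ as above,

$$\frac1{K_MD_M}\le\|p\|_\mu^2\le\frac{9^{-j}}{D_m}\le\frac{3^{d-2j}}{D_M}.$$

Hence $M\gamma\le2j+2\le d+2+\log_3K_M$. ∎

The third lemma is a standard oscillation estimate in the manner of [8]. Let $\mathcal Q_L$ be the partition of $[0,1)^d$ into $L^d$ half-open cubes of side $1/L$.

**Lemma 2.3.** *Let $\theta=(1+2\pi M/L)^d-1$. Then*

$$B_M(w)\le(1+\theta)^2L^d\max_{Q\in\mathcal Q_L}w(Q).$$

*If $\theta<1$, then also $A_M(w)\ge(1-\theta)^2L^d\min_{Q\in\mathcal Q_L}w(Q)$.*

*Proof.* Let $p\in\mathcal P_M$ and $x,y\in Q$. The difference $p(y)-p(x)$ is a sum over the nonempty sets $S\subset\{1,\dots,d\}$. The term for $S$ is the integral of the mixed derivative $\partial_Sp$ from $x_j$ to $y_j$ in the variables $j\in S$, with the other variables frozen at $x$. By Cauchy–Schwarz, its $L^2(Q)$ norm as a function of $x$ is at most $L^{-|S|}\|\partial_Sp\|_{L^2(Q)}$. For any points $y_Q\in Q$ we therefore have

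$$\Big\|p-\sum_Qp(y_Q)1_Q\Big\|\le\sum_{S\ne\emptyset}(2\pi M/L)^{|S|}\|p\|=\theta\|p\|.$$

Now let $y_Q$ maximize, respectively minimize, $|p|$ on $X\cap Q$ whenever this set is nonempty. ∎

## 3. Voronoi weights compared with optimal weights

The Voronoi weight $v_x$ is the volume of the set of points of $\mathbb T^d$ whose nearest sampling point, in the Euclidean distance, is $x$. For $d=1$ this is the weight $(x_{j+1}-x_{j-1})/2$ of [14].

**Theorem 3.1.**

*(i) For every sampling set and every admissible level,*

$$\kappa_M(v)\lesssim K_M^{1+d/4}\Lambda_M^d .$$

*(ii) For every $K\ge1$ there are a sampling set and a level $M$ with $K_M\le K$ and*

$$\kappa_M(v)\gtrsim K^{1+d/4}(1+\log K)^d .$$

### 3.1. The upper bound

An important sampling point may have a tiny Voronoi cell. The next lemma shows that its neighbors then supply the same information, up to an error of second order.

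**Lemma 3.2.** *There is a constant $C_d$ such that for $M\ge1$, $f\in\mathcal P_{2M}$ and $0<\tau\le1$,*

$$\max_X|f|^2\le C_dM^d\tau^{-d/2}\|f\|_v^2+\tau^2\|f\|_\infty^2 .$$

*Proof.* We may assume that the maximum is attained at $0\in X$ and that $a=f(0)>\tau\|f\|_\infty$. The second directional derivatives of $u=\operatorname{Re}f$ are bounded by $H=d(4\pi M)^2\|f\|_\infty$. Put $g=\nabla u(0)/H$ and $h=\sqrt{a/H}<1$. Taylor's formula gives $u(z)\ge a-\frac H2(|z|^2-2g\cdot z)$ on $\mathbb R^d$. Thus

$$u(z)\ge a/2\qquad\text{if }|z-g|^2\le|g|^2+h^2 .$$

Let $z(y)$ be a point of $X+\mathbb Z^d$ nearest to $y\in\mathbb R^d$. Since $0\in X$, we have $|z(y)-y|\le|y|$. If $|y-g/2|\le h/2$, the parallelogram law yields

$$|z(y)-g|^2\le(|y|+|y-g|)^2\le|g|^2+4|y-g/2|^2\le|g|^2+h^2 .$$

So $|f(z(y))|\ge a/2$ on a ball of diameter $h$, and this ball projects injectively to $\mathbb T^d$. Therefore

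$$\|f\|_v^2=\int_{\mathbb T^d}|f(z(y))|^2\,dy\gtrsim a^2h^d\gtrsim a^2M^{-d}\tau^{d/2}.\qquad∎$$

*Proof of Theorem 3.1(i).* Lemmas 3.2 and 2.1 with $\tau^2=2^{-d-1}/K_M$ give $A_M(v)\gtrsim K_M^{-1-d/4}$. Every point of the torus lies within Euclidean distance $\sqrt d\,\gamma$ of $X$. Hence $v(Q)\le(1/M+2\sqrt d\,\gamma)^d$ for $Q\in\mathcal Q_M$. Lemmas 2.3 and 2.2 now give $B_M(v)\lesssim(1+M\gamma)^d\lesssim\Lambda_M^d$. ∎

### 3.2. A sampling set with a gap and a cluster

*Proof of Theorem 3.1(ii).* For bounded $K$ a regular grid will do, so we may assume that $K$ is large. Fix $0<\varepsilon\le\frac14$ and an integer $R\ge1$. All limits below are taken as $M\to\infty$ with $\varepsilon$ and $R$ fixed.

Put $n=2M+1$ and dilate the torus by the factor $n$. The regular grid becomes $\mathbb Z_n^d$, and condition numbers are unchanged. Write

$$\|p\|_0^2=\sum_{k\in\mathbb Z_n^d}|p(k)|^2=D_M\|p\|^2 ,$$

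so that $\|p\|_\infty\le\|p\|_0$. In one variable, the integer translates of $s_n(x)=\sin(\pi x)/(n\sin(\pi x/n))$ are an orthonormal basis for $\|\cdot\|_0$. Moreover $s_n(x)\to\operatorname{sinc}x=\sin(\pi x)/(\pi x)$ locally uniformly.

*Step 1: the gap.* In one variable let

$$J_0=\{M+1,\dots,M+R\},\qquad J_1=\{M-\tfrac12,\dots,M-R+\tfrac12\},\qquad Y=(\mathbb Z_n\setminus J_0)\cup J_1 .$$

Up to signs of rows and columns, the matrix $\Gamma=(s_n(j-k))_{j\in J_1,k\in J_0}$ tends to the Cauchy matrix $\big(1/(\pi(k+l-\frac12))\big)_{k,l=1}^R$. By Cauchy's inversion formula, the entries of the inverse of the limit have modulus at most

$$\frac{\pi(2R)^{2R}}{(k-1)!\,(R-k)!\,(l-1)!\,(R-l)!}\le e^{O(R)} .$$

So $\|\Gamma^{-1}\|\le e^{O(R)}$ for large $M$. The values of $p$ at the half-integers arise from those at the integers by a unitary matrix. Hence $p|_{J_1}=\Gamma\,p|_{J_0}+U\,p|_{\mathbb Z_n\setminus J_0}$ with $\|U\|\le1$. With an absolute constant $C_1$ this gives

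$$e^{-C_1R}\|p\|_0\le\|p\|_{\ell^2(Y)}\le\sqrt2\,\|p\|_0 .\tag{3.1}$$

The Lagrange basis of $Y$ is

$$\ell_j=\sum_{k\in J_0}(\Gamma^{-1})_{kj}\,s_n(\cdot-k)\quad(j\in J_1),\qquad \ell_y=s_n(\cdot-y)-\sum_{j\in J_1}s_n(j-y)\,\ell_j\quad(y\in Y\setminus J_1).$$

The distance from $J_0\cup J_1$ to the origin tends to infinity. Thus $\ell_j\to0$ uniformly on $[-1,1]$ for $j\in J_1$. Using $\sum_{k\in\mathbb Z_n}s_n(x-k)^2=1$, we obtain:

- (a) For large $M$, $\sum_{y\in Y}|\ell_y|^2\le2$ on $[-1,1]$.
- (b) For $y=0,\pm1$, $\|\ell_y\|_0\to1$ and $\ell_y\to\operatorname{sinc}(\cdot-y)$ on $[-1,1]$.

For $y\in Y^d$ let $\ell_y$ denote the tensor product. Then (3.1) and (a) hold for $Y^d$ with their constants raised to the power $d$.

*Step 2: the cluster.* With the unit vectors $e_k$, put

$$Z=\{-e_1,e_1,\dots,e_d\},\qquad Z'=\{\varepsilon e_1,\dots,\varepsilon e_d,-\varepsilon(e_1+\dots+e_d)\},\qquad X=(Y^d\setminus Z)\cup Z' .$$

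We claim that for large $M$ the matrix $(\ell_z(z'))_{z'\in Z',z\in Z}$ has an inverse of norm $\lesssim\varepsilon^{-2}$. It suffices to check this in the limit. By (b), the function $c_0\ell_{-e_1}+\sum_kc_k\ell_{e_k}$ tends on $Z'$ to

$$\Big(\sum_{k=1}^d\frac{c_kx_k}{1-x_k}-\frac{c_0x_1}{1+x_1}\Big)\prod_{k=1}^d\operatorname{sinc}x_k .$$

Suppose that this is bounded by $1$ on $Z'$. The points $\varepsilon e_k$ with $k\ge2$ give $|c_k|\lesssim1/\varepsilon$. The other two points then give

$$|(1+\varepsilon)c_1-(1-\varepsilon)c_0|\lesssim1/\varepsilon,\qquad|(1-\varepsilon)c_1-(1+\varepsilon)c_0|\lesssim1/\varepsilon .$$

This system has determinant $-4\varepsilon$. Hence $|c_0|,|c_1|\lesssim\varepsilon^{-2}$, which proves the claim.

Now let $\|p\|_{\ell^2(X)}\le1$, and split the Lagrange expansion of $p$ as

$$p=p_1+p_2,\qquad p_1=\sum_{y\in Y^d\setminus Z}p(y)\ell_y,\qquad p_2=\sum_{z\in Z}p(z)\ell_z .$$

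By (3.1), $\|p_1\|_0\le e^{dC_1R}$. By (a), $|p_1|\lesssim1$ on $Z'$, and so $|p_2|\lesssim1$ on $Z'$. The claim and (b) give $\|p_2\|_0\lesssim\varepsilon^{-2}$. Choosing $R=\lceil\log(1/\varepsilon)/(dC_1)\rceil$, we conclude that

$$\varepsilon^2\|p\|_0\lesssim\|p\|_{\ell^2(X)}\le(2^d+d+1)^{1/2}\|p\|_0\qquad(p\in\mathcal P_M).$$

So equal weights already show that $K_M\le C_2\varepsilon^{-4}$, where $C_2$ depends only on $d$.

*Step 3: the Voronoi weights.* For large $M$ the cell of $(M,\dots,M)$ contains $[M,M+R/2]^d$, so $\max_xv_x\gtrsim R^d$. The cell of $0$ lies in the simplex

$$\Big\{y:\ y_k\le\varepsilon/2\ \text{ for all }k,\ \ \sum_ky_k\ge-d\varepsilon/2\Big\},$$

so $v_0\lesssim\varepsilon^d$.

Since $X$ has $D_M$ points and $M$ is admissible, some $p\in\mathcal P_M$ equals $1$ at $0$ and vanishes on the rest of $X$. The points of $Z'$ sum to zero. Taylor's formula and Bernstein's inequality therefore give

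$$d+1=\Big|\sum_{z\in Z'}\big(p(z)-p(0)-\nabla p(0)\cdot z\big)\Big|\lesssim\varepsilon^2\|p\|_0 .$$

By (1.3),

$$\kappa_M(v)\ge\frac{\|p\|_0^2\,\max_xv_x}{v_0}\gtrsim\varepsilon^{-4-d}\log^d(1/\varepsilon).$$

It remains to take $\varepsilon=(C_2/K)^{1/4}$. ∎

## 4. Multi-level weights

The power $K^{d/4}$ is lost because Voronoi weights neglect the interior of a cluster. We repair this with weights that control polynomials at every sampling point.

By the Kiefer–Wolfowitz theorem [12], D-optimal designs have this property; see [3] for their use in norm discretization. We need only the following approximate version. The iteration and its analysis are those of Cohen, Cousins, Lee and Yang [4], and we include the short proof.

**Lemma 4.1.** *Let $V$ be a $\Delta$-dimensional space of functions on a finite set $Y$, containing the constants. There are positive weights $\nu$ with $\nu(Y)=1$ and*

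$$\max_Y|P|^2\le2\Delta\|P\|_\nu^2\qquad(P\in V).$$

*They can be computed by $T=\lceil\log_2(2|Y|)\rceil$ orthonormalizations of $V$.*

*Proof.* For positive weights $\nu$ let $\lambda_\nu(x)=\min\{\|P\|_\nu^2:P\in V,\ P(x)=1\}$. This is concave in $\nu$, and $1/\lambda_\nu=\sum_j|P_j|^2$ for any $\nu$-orthonormal basis $(P_j)$ of $V$. Put

$$\nu^{(0)}_x=\frac1{|Y|},\qquad\nu_x^{(k+1)}=\frac{\nu_x^{(k)}}{\Delta\,\lambda_{\nu^{(k)}}(x)},\qquad\nu=\frac1T\sum_{k<T}\nu^{(k)} .$$

All these weights have total mass $1$. By concavity and the inequality of arithmetic and geometric means,

$$\lambda_\nu(x)\ge\Big(\prod_{k<T}\lambda_{\nu^{(k)}}(x)\Big)^{1/T}=\frac1\Delta\Big(\frac{\nu_x^{(0)}}{\nu_x^{(T)}}\Big)^{1/T}\ge\frac1{2\Delta}.\qquad∎$$

We apply the lemma on cubes about as large as the largest gap of $X$. By Lemma 2.2, a polynomial in $\mathcal P_{2M}$ is well approximated on such a cube by an algebraic polynomial of degree $O(\Lambda_M)$, however large $M$ may be. One design for each dyadic range of $\Lambda_M$ will therefore suffice.

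From now on $\phi:[1,\infty)\to[1,\infty)$ is nondecreasing, and

$$S_\phi=\sum_{l\ge0}\frac{2^{ld}}{\phi(2^l)} .$$

By monotonicity, $S_\phi<\infty$ is equivalent to (1.2).

**Algorithm 1 (multi-level weights).** Let $X$, $\phi$ and a number $K_{\max}\ge1$ be given. Put $n_0=400d(d+2)$ and $l_*=\lfloor\log_2(1+\log K_{\max})\rfloor$.

1. Find the largest $L\in\{1,2,4,\dots\}$ such that every cube of $\mathcal Q_L$ meets $X$.
2. For $Q\in\mathcal Q_L$ and $0\le l\le l_*$, compute the weights $\nu_{Q,l}$ of Lemma 4.1 on $X\cap Q$. Here $V$ consists of the restrictions of the algebraic polynomials of total degree less than $2^ln_0$.
3. Return
$$w=\sum_{l=0}^{l_*}\frac{2^{ld}}{\phi(2^l)}\sum_{Q\in\mathcal Q_L}\nu_{Q,l}.$$

**Theorem 4.2.** *Let $S_\phi<\infty$. The weights of Algorithm 1 are positive, and*

$$\kappa_M(w)\lesssim S_\phi\,K_M\,\phi(\Lambda_M)$$

*at every level with $K_M\le K_{\max}$. Given the values $\phi(2^l)$, the algorithm takes $\lesssim r\log(2r)\,(1+\log K_{\max})^{2d}$ operations in exact arithmetic.*

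*Proof.* Choose $l\le l_*$ with $2^l\le\Lambda_M<2^{l+1}$. Put $n=2^ln_0$ and $\nu=\sum_Q\nu_{Q,l}$. Some cube of $\mathcal Q_{2L}$ misses $X$, so $\gamma\ge1/(4L)$. By Lemma 2.2,

$$\rho:=2\pi dM/L\le8\pi d(d+2)\Lambda_M\le n/e^2 .$$

Let $f\in\mathcal P_{2M}$, and let $P$ be its Taylor polynomial of degree $n-1$ at the center of $Q$. Bernstein's inequality along lines through the center gives

$$|f-P|\le\frac{\rho^n}{n!}\|f\|_\infty\le e^{-n}\|f\|_\infty\qquad\text{on }Q .$$

The space $V$ has dimension at most $n^d$. Applying Lemma 4.1 to $P$ on each cube, we get

$$\max_X|f|\le\sqrt{2n^d}\,\|f\|_\nu+\big(1+\sqrt{2n^d}\big)e^{-n}\|f\|_\infty .$$

Thus Lemma 2.1 applies with $\beta=4n^d$ and $\eta=16n^de^{-2n}$. The condition on $\eta$ holds because $e^{-n}\le1/K_M$, and $2^{d+5}n^d\le e^n$ for $n\ge n_0$. We obtain

$$A_M(w)\ge\frac{2^{ld}}{\phi(2^l)}A_M(\nu)\ge\frac{D_M}{8n_0^d\,K_M\,\phi(\Lambda_M)} .\tag{4.1}$$

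All cubes of $\mathcal Q_L$ have the same mass $w(Q)\le S_\phi$. If the number $\theta$ of Lemma 2.3 is at most $\frac12$, then $\kappa_M(w)\le9$. This suffices, since $S_\phi\,\phi(1)\ge1$.

Otherwise $L\lesssim M$. Take a multiple $L'$ of $L$ with $M\le L'<M+L$. Each cube of $\mathcal Q_{L'}$ has mass at most $S_\phi$, so Lemma 2.3 gives $B_M(w)\lesssim S_\phi M^d$. Together with (4.1) this proves the estimate.

Since $L^d\le r$, step 1 takes $O(r\log 2r)$ operations by repeated bisection. One orthonormalization in step 2 costs $O(|X\cap Q|\,(2^ln_0)^{2d})$. Summing over the iterations, the cubes and $l$ gives the operation count. ∎

**Remark.** The constant in the estimate does not depend on $K_{\max}$. For a given $X$, a sufficiently large $K_{\max}$ covers all admissible levels.

## 5. The price of nestedness

In Algorithm 1 the different ranges of $\Lambda_M$ share a finite amount of mass. We now build sampling sets on which this competition is unavoidable: a positive proportion of the levels each require mass of their own.

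### 5.1. A recursive family of nodes

For a list $E=(x_0,\dots,x_{n-1})$ of distinct real numbers and $m<n$, put

$$\omega_m(x)=\prod_{j\le m}(x-x_j),\qquad N_m(x)=\prod_{j<m}\frac{x-x_j}{x_m-x_j},$$

$$\sigma_m=|\omega_m'(x_m)|,\qquad R_m=\sum_{j\le m}\frac{\sigma_m}{|\omega_m'(x_j)|}.$$

The competing levels will be those in

$$G=\bigcup_{l\ge0}G_l,\qquad G_l=\{m\in\mathbb Z:\ 3\cdot2^l\le m+2<4\cdot2^l\}.$$

Note that $0\notin G$ and $1\in G$. For $u\ge0$, each of $2u+2$ and $2u+3$ belongs to $G$ exactly when $u$ does.

**Proposition 5.1.** *There are absolute constants $\varepsilon_0\in(0,\frac1{20}]$ and $C_0$ with the following property. For $0<\varepsilon\le\varepsilon_0$ there are arbitrarily long lists $E$ with $x_1=1$ and $|x_j|\le2\varepsilon$ for $j\ne1$, such that*

- *(i) $\sum_{m\in G,\ m<n}N_m(x)^2\le C_0$ for all $x\in E$;*
- *(ii) $R_m\le C_0$ for all $m\in G$ with $m<n$;*
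- *(iii) $\sigma_m\ge(\varepsilon/2)^{4m}$ for all $m<n$.*

We take iterated preimages under varying quadratic polynomials, as in Goncharov's Cantor sets [7]. At each stage we add two isolated nodes, one of which breaks the symmetry between the two branches.

*Proof.* Let $\tilde E=(y_0,y_1,\dots)$ be a finite, possibly empty, list in $[-1,1]$. Its associated quantities carry a tilde. For small $\delta>0$ put

$$f(x)=\frac{x^2-\delta^2}{\delta^4},\qquad z_u=\delta\sqrt{1+\delta^2y_u},\qquad a=-\delta-\delta^2,$$

and form the new list

$$E=(a,\,1,\,z_0,\,-z_0,\,z_1,\,-z_1,\dots).\tag{5.1}$$

Starting from the empty list, we apply this operation with $\delta=2^{-k}\varepsilon,\dots,\varepsilon/2,\varepsilon$, in this order. Here $k$ is arbitrary.

We analyze one step. All implied constants in this proof are absolute. We have $x^2-z_j^2=\delta^4(f(x)-y_j)$. With $h(x)=(x-a)(x-1)$,

$$z_j=\delta+O(\delta^3),\qquad|h(z_j)|=2\delta(1+O(\delta)),\qquad|h(-z_j)|=\delta^2(1+O(\delta)).\tag{5.2}$$

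In particular the entries of (5.1) are distinct and lie in $[-2\delta,2\delta]\cup\{1\}$.

*Property (i).* The definitions give

$$N_{2u+2}(x)=\frac{h(x)}{h(z_u)}\,\tilde N_u(f(x)),\qquad N_{2u+3}(x)=\frac{h(x)}{h(-z_u)}\,\frac{z_u-x}{2z_u}\,\tilde N_u(f(x)).$$

By (5.2), at $x=z_j$ the two factors in front of $\tilde N_u$ have moduli $1+O(\delta)$ and $O(\delta)$, respectively. At $x=-z_j$ they have moduli $O(\delta)$ and $1+O(\delta)$. Also $N_1(\pm z_j)=O(\delta)$. Summing over the available indices, we get

$$\sum_{m\in G}N_m(\pm z_j)^2\le O(\delta^2)+(1+O(\delta))\sum_{u\in G}\tilde N_u(y_j)^2 .$$

At $x=a$ the sum is $0$, and at $x=1$ it is $1$. The parameters $\delta$ add up to at most $2\varepsilon$, so (i) follows.

*Property (iii).* For $m\ge2$ we can write

$$\omega_m(x)=\delta^{4u+4}\,g(x)\,\tilde\omega_u(f(x)).$$

The function $g$ and a comparison value $g_*$ are given by

$$g(x)=\frac{h(x)}{x+z_u},\quad g_*=1\quad\text{if }m=2u+2;\qquad\qquad g=h,\quad g_*=\delta^2\quad\text{if }m=2u+3 .$$

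At a zero $x=\pm z_j$ of $\omega_m$,

$$|\omega_m'(x)|=2\delta^{4u+1}(1+O(\delta))\,|g(x)|\,|\tilde\omega_u'(y_j)| .\tag{5.3}$$

By (5.2), $|g(x)|=g_*(1+O(\delta))$ if this zero has the same sign as $x_m$, and $|g(x)|\gtrsim g_*/\delta$ if it has the opposite sign. In particular,

$$\sigma_m=2\delta^{4u+1}g_*(1+O(\delta))\,\tilde\sigma_u\ge\delta^{2m}\tilde\sigma_u .\tag{5.4}$$

The previous step used the parameter $\delta/2$, so by induction $\tilde\sigma_u\ge(\delta/4)^{4u}\ge(\delta/4)^{2m}$. Hence $\sigma_m\ge(\delta/2)^{4m}$. Since $\sigma_0,\sigma_1\ge1$, this proves (iii).

*Property (ii).* We have $R_1=2$. Let $m\in G$ with $m>1$, so that $u\in G$ and $u\ge1$. By (5.3), (5.4) and the bounds on $g$, the zeros $\pm z_j$ contribute at most $(1+O(\delta))\tilde R_u$ to $R_m$.

At the two remaining zeros $x=a$ and $x=1$,

$$|\omega_m'(x)|=\delta^{4u+4}|g'(x)|\,|\tilde\omega_u(f(x))| .$$

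For both parities of $m$ we have $|g'(a)|\gtrsim g_*\delta^{-2}$ and $|g'(1)|\gtrsim g_*$. Since $f(a)=1+2/\delta$ and $f(1)\ge1+2/\delta^3$,

$$|\tilde\omega_u(f(a))|\ge(2/\delta)^{u+1},\qquad|\tilde\omega_u(f(1))|\ge(2/\delta^3)^{u+1}.$$

Now use (5.4) and $\tilde\sigma_u\le2^u$. These two zeros contribute $O(\delta^u)$ and $O(\delta^{3u})$ to $R_m$. As $u\ge1$ and $\tilde R_u\ge1$, we conclude that $R_m\le(1+O(\delta))\tilde R_u$. This proves (ii). ∎

### 5.2. From nodes to sampling sets

Let $\xi(t)=2\cos2\pi t$. For a list $E$ from Proposition 5.1 put

$$Y=\xi^{-1}(E)\subset\mathbb T,\qquad p_m=N_m\circ\xi .$$

Then $p_m$ is a trigonometric polynomial of degree $m$. By (iii),

$$\|p_m\|\le3^m(2/\varepsilon)^{4m}.\tag{5.5}$$

By (i), the $p_m$ with $m\in G$ are bounded on $Y$, so a large norm $\|p_m\|$ is an obstacle to stable sampling. The next lemma shows that weights tailored to level $m$ meet no worse obstacle.

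**Lemma 5.2.** *For $m\in G$ with $m<n$, we have $K_m(Y)\lesssim m\|p_m\|^2$.*

*Proof.* Write $\|P\|_*=\|P\circ\xi\|$. We first show that, if $z$ and all zeros of a polynomial $g$ lie in $[-\frac1{10},1]$, then

$$\tfrac17\|g\|_*\le\|(x-z)g\|_*\le3\|g\|_* .\tag{5.6}$$

The upper bound is clear. Comparing linear factors shows that $|g(x')|\le|g(x)|$ whenever $x'\in[-\frac12,\frac32]$ and $x\le-\sqrt3$. The set $\{t:\xi(t)\le-\sqrt3\}$ has measure $\frac16$. So at least one seventh of $\|g\|_*^2$ comes from those $t$ with $\xi(t)\notin[-\frac12,\frac32]$. There $|\xi(t)-z|\ge\frac25$, and the lower bound follows.

Let $\ell_0,\dots,\ell_m$ be the algebraic Lagrange basis for $x_0,\dots,x_m$, so that $\ell_m=N_m$. For $j<m$ apply (5.6) to $g=\omega_m/((x-x_j)(x-x_m))$. This gives

$$\|\ell_j\|_*\le21\,\frac{\sigma_m}{|\omega_m'(x_j)|}\,\|p_m\| .$$

By (ii), $H:=\sum_j\|\ell_j\|_*\le21C_0\|p_m\|$.

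As in the extrapolation designs of Hoel and Levine [10], we weight each node by the size of its Lagrange polynomial: $\mu_j=\|\ell_j\|_*/H$. For $\deg P\le m$, Lagrange interpolation and Cauchy–Schwarz give

$$\|P\|_*^2\le H^2\sum_j\mu_j|P(x_j)|^2 .$$

Define weights $\mu$ on $Y$ by placing $\mu_j/2$ at each of the two preimages of $x_j$. Every univariate $p\in\mathcal P_m$ has the form

$$p(t)=P_0(\xi(t))+2\sin(2\pi t)\,P_1(\xi(t)),\qquad\deg P_0,\ \deg P_1\le m .$$

The even and odd parts are orthogonal both in $L^2$ and with respect to $\mu$. Hence

$$\|p\|_\mu^2=\sum_j\mu_j\big(|P_0(x_j)|^2+(4-x_j^2)|P_1(x_j)|^2\big)\ge\frac{\|P_0\|_*^2+3\|P_1\|_*^2}{H^2}\ge\frac{3\|p\|^2}{4H^2}.$$

Finally, $B_m(\mu)\le2m+1$ by (1.3). ∎

### 5.3. A necessary and sufficient condition

We can now prove the main result.

**Theorem 5.3.** *Let $d\ge1$, and let $\phi:[1,\infty)\to[1,\infty)$ be nondecreasing. The following are equivalent.*

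*(a) There is a constant $C$ such that every sampling set in $\mathbb T^d$ carries weights $w$ with*

$$\kappa_M(w)\le C\,K_M\,\phi(1+\log K_M)\qquad\text{at all admissible levels }M .$$

*(b) $\sum_{n\ge1}n^{d-1}/\phi(n)<\infty$.*

*Proof.* Theorem 4.2 and the remark after it show that (b) implies (a). Assume (a). We show that a low level forces a large weight on a single point. This makes $B_m(w)$ large at all higher levels, which then compete for the remaining mass.

*Step 1: the sampling set.* Let $Y$ come from a list of length $n$ with a parameter $\varepsilon$ to be fixed below. For $d=1$ put

$$X=Y,\qquad Z=\{\pm\tfrac16\},\qquad M_0=1,\qquad q_0=\xi,\qquad q=1 .$$

For $d\ge2$ let $F_J=(J^{-1}\mathbb Z/\mathbb Z)^{d-1}$, and put

$$Z=\{0\}\times F_5,\qquad X=(Y\times F_{5n})\cup Z,\qquad M_0=2,$$

$$q_0(t)=\xi(t_1)(\xi(t_1)-1),\qquad q(t)=\sqrt2\,e^{\pi it_2}\sin5\pi t_2 .$$

In both cases $q_0\in\mathcal P_{M_0}$ and $\|q_0\|\ge1$. Moreover $|q_0|\le2$ on $Z$, and $|q_0|\le3\varepsilon$ on $X\setminus Z$.

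For $m\in G$ with $4\le m<n$ let $f_m(t)=p_m(t_1)q(t)$. Then $f_m\in\mathcal P_m$ and $\|f_m\|=\|p_m\|$. If $d\ge2$, then $q$ vanishes on $Z$. So in every dimension Proposition 5.1(i) gives

$$\sum_m|f_m|^2\le2C_0\qquad\text{on }X.\tag{5.7}$$

Adding points to a set does not increase $K_M$. Product weights show that $K_M(Y'\times F_J)\le K_M(Y')$ for any sampling set $Y'\subset\mathbb T$ and $J>2M$. By Lemma 5.2, for these $m$,

$$K_m(X)\lesssim m\|f_m\|^2.\tag{5.8}$$

The set $Y$ contains $\pm\frac16$ and two points $\pm\tau$ with $|\tau-\frac14|\le\frac1{100}$. So $X$ contains $\{\pm\frac16,\tau\}$ if $d=1$, and $\{0,\pm\frac16,\pm\tau\}\times F_5$ if $d\ge2$. These sets are interpolating for $\mathcal P_{M_0}$. By compactness in $\tau$, we have $K_{M_0}(X)\le K'$ with $K'$ independent of $\varepsilon$ and $n$.

*Step 2: a heavy point.* Put $C'=CK'\phi(1+\log K')$, and fix $\varepsilon\le\varepsilon_0$ with $18\varepsilon^2\le1/C'$. Let $w$ be the weights that (a) provides for $X$, normalized by $w(X)=1$. Since $B_{M_0}(w)\ge1$,

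$$\frac1{C'}\le A_{M_0}(w)\le\|q_0\|_w^2\le4w(Z)+9\varepsilon^2 .$$

Thus $w(Z)\ge1/(8C')$. The set $Z$ has at most $5^d$ points, so (1.3) gives $B_m(w)\ge c\,m^d$ for all $m$. Here $c>0$ is independent of $m$ and $n$.

*Step 3: summation over the levels.* Let $m\in G$ with $4\le m<n$. By (5.5) and (5.8), $\Lambda_m\le2^sm$ with an integer $s\ge0$ that depends only on $\varepsilon$ and $d$. Therefore

$$\|f_m\|_w^2\ge\frac{B_m(w)}{\kappa_m(w)}\|f_m\|^2\ge\frac{c\,m^d\,\|f_m\|^2}{C\,K_m\,\phi(2^sm)}\ge c'\,\frac{m^{d-1}}{\phi(2^sm)},$$

with $c'>0$ independent of $m$ and $n$. By (5.7), the left sides add up to at most $2C_0$. Letting $n\to\infty$, we get

$$\sum_{m\in G}\frac{m^{d-1}}{\phi(2^sm)}<\infty .$$

The block $G_l$ consists of $2^l$ integers in $[2^l,2^{l+2}]$. Hence $\sum_l2^{ld}/\phi(2^{l+s+2})<\infty$. This means that $S_\phi<\infty$, which is (b). ∎

## 6. Further remarks

**The loss in terms of the degree.** One can also measure the loss by the highest level $N$ that is to be visited. In one dimension it is then exactly linear.

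**Proposition 6.1.** *Let $d=1$ and $N\ge1$. Every sampling set carries weights with $\kappa_M(w)\le4(4N+1)K_M$ at all admissible levels $M\le N$. There is a sampling set on which any weights satisfy $\kappa_M(w)\gtrsim NK_M$ at some admissible level $M\le N$.*

*Proof.* For the first claim, take the weights of Lemma 4.1 for $V=\mathcal P_{2N}|_X$. Apply Lemma 2.1 with $\beta=2(4N+1)$ and $\eta=0$, and use (1.3).

For the second, take the set $Y$ of Section 5.2 with $\varepsilon=\varepsilon_0/N$ and $n>N$. Let $w(Y)=1$. Mass at least $\frac14$ lies within distance $\varepsilon$ of one of the points $\pm\frac16,\pm\frac14$. Testing with a translate of $\psi_m$ gives $B_m(w)\gtrsim m$ for $m\le N$. By Lemma 5.2 and Proposition 5.1(i),

$$\sum_{m\in G,\ m\le N}\frac{K_m}{\kappa_m(w)}\lesssim\sum_{m\in G,\ m\le N}\|p_m\|_w^2\le C_0 .$$

The sum has $\gtrsim N$ terms, so one of them is $\lesssim1/N$. ∎

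**The reconstruction error.** Suppose that $p_*\in\mathcal P_N$ for an unknown admissible level $N$, and that $|s_x-p_*(x)|\le\varepsilon|s_x|$ on $X$ with $\varepsilon<1$. The stopping rule of [14] returns the first solution $p$ of (1.1) with $\|p-s\|_w\le\varepsilon\|s\|_w$. It stops at or before level $N$, and $\|p-p_*\|_w\le\frac{2\varepsilon}{1-\varepsilon}\|p_*\|_w$. Hence

$$\|p-p_*\|\le\frac{2\varepsilon}{1-\varepsilon}\sqrt{\kappa_N(w)}\,\|p_*\| .$$

If $K_N\le K_{\max}$, Algorithm 1 with $\phi(t)=t^d(1+\log t)^2$ makes this bound nearly as small as it could be with $N$ known in advance. The two differ by a factor polylogarithmic in $K_N$.

**Frobenius-optimal weights.** A third choice examined in [14] minimizes $\|I-T_M(w)\|_F$. Unlike the Voronoi weights, it admits no bound in terms of $K_M$. Let $d=M=1$, $X=\{-t,0,t\}$ and $F(t)=(1+2\cos2\pi t)^2$. The minimizer over real weights is the unique solution of

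$$\sum_{y\in X}F(x-y)\,w_y=3,\qquad x\in X .$$

It has the form $(u,0,u)$ with $u>0$ when $2F(t)=9+F(2t)$. The difference of the two sides changes sign between $t=\frac18$ and $t=\frac16$. At a root, $T_1(w)$ is singular although $K_1<\infty$.

**Scope.** These are worst-case results. The extremal sets are specially built and do not contradict the good behavior of Voronoi weights observed in [6, 14]. Our constants depend on $d$ and have not been optimized. In particular, $n_0$ in Algorithm 1 was chosen to simplify the proof, and we have not studied the algorithm in floating point arithmetic.

## References

[1] B. Adcock, M. Gataric, and A. C. Hansen, *Weighted frames of exponentials and stable recovery of multidimensional functions from nonuniform Fourier samples*, arXiv:1405.3111.

[2] B. Adcock, M. Gataric, and J. L. Romero, *Computing reconstructions from nonuniform Fourier samples: Universality of stability barriers and stable sampling rates*, arXiv:1606.07698.

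[3] F. Bartel, L. Kämmerer, K. Pozharska, M. Schäfer, and T. Ullrich, *Exact discretization, tight frames and recovery via D-optimal designs*, arXiv:2412.02489.

[4] M. B. Cohen, B. Cousins, Y. T. Lee, and X. Yang, *A near-optimal algorithm for approximating the John ellipsoid*, arXiv:1905.11580.

[5] H. Dette and W. J. Studden, *Optimal designs for polynomial regression when the degree is not known*, Statist. Sinica, 5 (1995), pp. 459–473.

[6] H. G. Feichtinger, K. Gröchenig, and T. Strohmer, *Efficient numerical methods in non-uniform sampling theory*, Numer. Math., 69 (1995), pp. 423–440.

[7] A. Goncharov, *Weakly equilibrium Cantor-type sets*, Potential Anal., 40 (2014), pp. 143–161.

[8] K. Gröchenig, *Reconstruction algorithms in irregular sampling*, Math. Comp., 59 (1992), pp. 181–194.

[9] K. Gröchenig, *A discrete theory of irregular sampling*, Linear Algebra Appl., 193 (1993), pp. 129–150.

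[10] P. G. Hoel and A. Levine, *Optimal spacing and weighting in polynomial prediction*, Ann. Math. Statist., 35 (1964), pp. 1553–1560.

[11] A. Jambulapati, J. Li, C. Musco, A. Sidford, and K. Tian, *Fast and near-optimal diagonal preconditioning*, arXiv:2008.01722.

[12] J. Kiefer and J. Wolfowitz, *The equivalence of two extremum problems*, Canad. J. Math., 12 (1960), pp. 363–366.

[13] A. Olevskii and A. Ulanovskii, *On multi-dimensional sampling and interpolation*, Anal. Math. Phys., 2 (2012), pp. 149–170.

[14] T. Strohmer, *A Levinson–Galerkin algorithm for regularized trigonometric approximation*, arXiv:math/9901123.

[15] E. Wind-Andersen, *Alias geometry and density compensation in perturbed Fourier sampling*, arXiv:2611.02379.
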